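\documentclass{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}

\title[Asynchronous Round-Robin Tournaments]{Rigidity and Fairness in Asynchronous Round-Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{sports scheduling, round-robin tournament, fairness, one-factorization, matching sequencibility}

\begin{document}

\begin{abstract}
Suksompong showed that an asynchronous round-robin tournament with an odd number $n$ of teams has a schedule that optimizes the guaranteed rest time, the games-played difference index, and the rest difference index simultaneously. We determine all such schedules. For odd $n\geq 5$, optimal rest time alone leaves exactly two schedules up to renaming the teams, and each is the reverse of the other. We also answer his questions on rest differences, using schedules that give up optimal rest time. For every even $n\geq 4$ the rest difference index can be $1$, and both indices can be $1$ if and only if $4$ divides $n$. For every odd $n\geq 3$, both indices can be $1$ while each team is the better rested side as often as the worse rested side, to within one game.
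\end{abstract}

\maketitle

\section{Introduction}

In an asynchronous round-robin tournament, every two of $n$ teams meet once and the games are played one after another. The order of the games decides how long the teams can rest, and whether two opponents are equally fresh. Suksompong \cite{Suk} proposed three measures of such an order: the guaranteed rest time, which should be large, and the games-played and rest difference indices, which are at least $1$ and should be small. His main theorem \cite[Theorem 4.1]{Suk} states that for $n=2k+1$, some schedule has the largest possible guaranteed rest time, $k-1$, and both indices equal to $1$.

Several questions about this theorem are raised in \cite[Section 5]{Suk}. How many optimal schedules are there, and how do they differ? Can the rest difference index also be $1$ for every even $n$? Can it be $1$ in a balanced way, so that no team is always the better or always the worse rested side?

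In this paper, we strengthen the theorem to a complete classification. For every odd $n\geq 5$ there are exactly two schedules with optimal guaranteed rest time, up to renaming the teams. In particular, optimality in the first measure forces optimality in the other two. We show that rest difference index $1$ is attainable for every $n\geq 3$, and that both indices can be $1$ exactly when $n\not\equiv 2\pmod 4$. Finally, we answer the question on balance affirmatively for odd $n\geq 5$ and for even $n\geq 12$. The new schedules do not have optimal guaranteed rest time in general.

The guaranteed rest time has also been studied in graph theory under the name matching sequencibility. Alspach \cite{Als} used Walecki's decomposition to order the edges of $K_n$ so that any $\lfloor (n-1)/2\rfloor$ consecutive edges are disjoint. Brualdi, Kiernan, Meyer, and Schroeder \cite{BKMS} proved that no cyclic order does this for odd $n\geq 5$. Our classification says that for these $n$, Alspach's linear order is unique up to relabeling and reversal. Another line of work \cite{AC,CA,TCA} groups the games of a round into matchdays, possibly of one game each, and minimizes the number or the sum of the rest differences. Our concern is the largest rest difference.

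The closest earlier result for even $n$ is due to Dinitz, Dukes, and Stinson \cite{DDS}. They call a one-factorization of $K_n$ \emph{sequentially uniform of type $(4,\dots,4)$} if its factors can be ordered cyclically so that any two consecutive factors form a union of $4$-cycles. They construct one for $n=2^tm$, where $m$ is odd and $t\geq 2+\lceil\log_2 m\rceil$. By Proposition \ref{prop:chain} below, this gives schedules with both indices $1$ for those $n$, which form a set of density zero. Our construction gives such schedules for all multiples of $4$, and it gives sequentially uniform one-factorizations of this type for all multiples of $4$ other than $12$.

Table \ref{table:summary} collects the results. The rest imbalance is defined in Section \ref{sec:prelim}.

\begin{table}[ht]
\small
\begin{tabular}{|p{29mm}|p{20mm}|p{19mm}|p{20mm}|p{20mm}|}
\hline
 & $n$ odd, optimal rest & $n$ odd, balanced & $n\equiv 0$ (mod $4$) & $n\equiv 2$ (mod $4$)\\ \hline
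Theorem & \ref{thm:two} & \ref{thm:balanced} & \ref{thm:even} & \ref{thm:even}\\ \hline
Guaranteed rest time & $(n-3)/2$ & $0$ & $\geq n/4-2$ & $0$\\ \hline
Games-played difference index & $1$ & $1$ & $1$ & linear in $n$\\ \hline
Rest difference index & $1$ & $1$ & $1$ & $1$\\ \hline
Rest imbalance & $\geq n-3$ & $1$ & $\leq 8$ & $\leq 10$\\ \hline
\end{tabular}
\vspace{3mm}
\caption{The schedules in this paper, for $n\geq 5$. Exactly two schedules, up to renaming, belong to the first column. For $n\equiv 2\pmod 4$, no schedule has both indices equal to $1$.}
\label{table:summary}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

A \emph{schedule} for $n\geq 3$ teams is an ordering of the edges of $K_n$, which we call games and number $1,\dots,\binom n2$. We cut the schedule into consecutive \emph{rounds} of $\lfloor n/2\rfloor$ games. The $s$th game of a round is in \emph{slot} $s$. The \emph{reverse} of a schedule lists the same games in the opposite order.

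All teams are deemed to take part in an imaginary game $0$. Thus each of the two teams in a real game has a \emph{previous game}. The first definition is from \cite{Suk}.

\begin{definition}
The \emph{guaranteed rest time} of a schedule is the least number of games lying strictly between two consecutive real games of one team. The \emph{games-played difference index} is the largest difference, at any moment, between the numbers of games played by two teams. The \emph{rest difference index} is the largest difference, over all games, between the positions of the previous games of the two opponents.
\end{definition}

The second definition quantifies the notion of balance discussed in \cite{Suk}.

\begin{definition}
A team has the \emph{advantage} in a game if its previous game is earlier than that of its opponent, who then has the \emph{disadvantage}. The \emph{surplus} of a team is its number of advantages minus its number of disadvantages. The \emph{rest imbalance} of a schedule is the largest absolute value of a surplus.
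\end{definition}

Since two teams meet only once, some team has the advantage in a game unless it is the first game of both teams. Hence, if the rest imbalance is less than $n-2$, every team has both an advantage and a disadvantage. For odd $n$, the teams of game $1$ have odd surplus, so the rest imbalance is at least $1$.

We will use the Beck--Fiala theorem \cite{BF} in the following form. If $v_1,\dots,v_q\in\mathbb{R}^n$ satisfy $\|v_j\|_1\leq t$ for all $j$, then there are signs $\varepsilon_j\in\{-1,1\}$ with $\|\sum_j\varepsilon_jv_j\|_\infty\leq 2t$.

\section{Even number of teams}
\label{sec:even}

Throughout this section $n\geq 4$ is even. Two disjoint perfect matchings are \emph{compatible} if their union consists of $4$-cycles. A \emph{chain} for $K_n$ is a sequence $F_1,\dots,F_{n-1}$ of perfect matchings that partition its edges, such that $F_i$ and $F_{i+1}$ are compatible for $1\leq i\leq n-2$. We first relate chains to fair schedules.

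\begin{proposition}
\label{prop:chain}
Let $n\geq 4$ be even. A schedule with both indices equal to $1$ exists if and only if $K_n$ has a chain. In that case $4$ divides $n$, and the schedule can be chosen to have guaranteed rest time at least $n/4-2$ and rest imbalance at most $8$.
\end{proposition}

\begin{proof}
Suppose that both indices are $1$. After $i$ rounds the teams have played $i$ games on average, so each has played exactly $i$. Thus every round is a perfect matching. A game of round $i+1$ must join teams from adjacent slots of round $i$. The two teams of slot $1$ therefore play the two teams of slot $2$. The teams of slot $3$ must then play those of slot $4$, and so on. Hence the rounds form a chain.

Conversely, let $F_1,\dots,F_{n-1}$ be a chain. Then $n=4m$ for some $m$. For $i\leq n-2$, split $F_i$ into $m$ \emph{blocks}, each consisting of the two edges of $F_i$ in one $4$-cycle of $F_i\cup F_{i+1}$. Split $F_{n-1}$ into blocks of two edges arbitrarily. Play $F_i$ as round $i$, with the two games of each block consecutive. Both indices are then $1$. It remains to order the blocks, and the games within them.

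\begin{itemize}
\item \emph{Guaranteed rest time}: Suppose that the blocks of round $i$ have been ordered. For a block $B$ of round $i+1$, let $\ell(B)$ be the position of the last block of round $i$ that shares a team with $B$. Order the blocks of round $i+1$ by nondecreasing $\ell$. Let $B$ be in position $j$ and put $\ell=\ell(B)$. A block of round $i$ shares teams with at most two blocks of round $i+1$, so $m-j+1\leq 2(m-\ell+1)$. Each team of $B$ therefore rests for at least
\[2(m-\ell)+2(j-1)\geq m+j-3\geq m-2\]
games, whatever the order within the blocks.

\item \emph{Rest imbalance}: Consider a block of round $i\leq n-2$. In round $i+1$, the teams of its first game have the advantage and the teams of its second game have the disadvantage. So the vector of surpluses is a sum of one vector of $\ell_1$-norm $4$ for each such block. Exchanging the two games of a block negates its vector and affects no other. The Beck--Fiala theorem gives a choice with rest imbalance at most $8$. \qedhere
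\end{itemize}
\end{proof}

Next we construct chains. As in the classical doubling construction of one-factorizations, we split the teams into two halves. We then interleave the matchings between the halves with the matchings inside them.

\begin{lemma}
\label{lem:chain}
For every $m\geq 1$, the graph $K_{4m}$ has a chain. If $m\neq 3$, it has a chain whose first and last matchings are also compatible.
\end{lemma}

\begin{proof}
The case $m=1$ is immediate. Let $G$ be an abelian group of order $m\geq 2$ and let $\lambda$ be an automorphism of $G$ with $\lambda^2=\mathrm{id}$, both to be chosen below. Put $V=G\times\{0,1\}$, and define perfect matchings of $V$ as follows.
\begin{itemize}
\item For $\sigma\in G$, the matching $R_\sigma$ pairs $(i,\delta)$ with $(\sigma-i,\delta)$ if $2i\neq\sigma$, and with $(i,1-\delta)$ if $2i=\sigma$.
\item For $u\in G\setminus\{0\}$, the matching $H_u$ pairs $(i,0)$ with $(i+u,1)$.
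\end{itemize}
Every pair of elements of $V$ lies in exactly one of these $2m-1$ matchings. For $w\in G$, define permutations of $V$ by
\[t_w(i,\delta)=(i+w,\delta),\qquad s_w(i,\delta)=(\lambda i+w,1-\delta).\]
For any $v,v'\in V$, exactly one of these $2m$ permutations maps $v$ to $v'$. Substitution gives
\begin{equation}
\label{eq:action}
\begin{aligned}
t_w(R_\sigma)&=R_{\sigma+2w}, &\qquad t_w(H_u)&=H_u,\\
s_w(R_\sigma)&=R_{\lambda\sigma+2w}, & s_w(H_u)&=H_{-\lambda u}.
\end{aligned}
\end{equation}

The teams are two copies of $V$. For perfect matchings $F,F'$ of $V$, let $[F,F']$ consist of $F$ on the first copy and $F'$ on the second. For a permutation $\pi$ of $V$, let $[\pi]$ join each $v$ in the first copy to $\pi(v)$ in the second. Then $[\pi]$ is compatible with $[F,\pi(F)]$. It is also compatible with $[\pi']$ whenever $\pi^{-1}\pi'$ is an involution without fixed points.

For $m=3$, take $G=\Z_3$ and $\lambda=-\mathrm{id}$. These two rules and \eqref{eq:action} show that
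\begin{multline*}
[R_2,R_2],\ [s_2],\ [H_1,H_1],\ [t_1],\ [H_2,H_2],\ [s_0],\\
[R_0,R_0],\ [t_0],\ [R_1,R_1],\ [s_1],\ [t_2]
\end{multline*}
is a chain.

For the remaining $m$, take $G=K\times\Z_r$ and $\lambda(\alpha,\beta)=(-\alpha,\beta)$, and choose an element $z\in G$, as follows.
\begin{itemize}
\item If $m\geq 5$ is odd, it has a prime power divisor $q\geq 5$. Let $K=\mathbb{F}_q$, $r=m/q$, and $z=(1,0)$, and fix $c\in K\setminus\{0,1,-1\}$.
\item If $m$ is even, let $K=\{0\}$, $r=m$, and $z=(0,m/2)$. All first coordinates below are then $0$, and $c$ plays no role.
\end{itemize}
In both cases $z\neq 0$ and $-\lambda z=z$. For $g=(\alpha,\beta)\in G$, set
\[
T_g=[t_{((c-1)\alpha,\beta)}],\quad
M_g=[R_{(2\alpha,-\beta)},R_{(2c\alpha,\beta)}],\quad
S_g=[s_{((c+1)\alpha,\beta)}].
\]
By \eqref{eq:action}, $M_g$ is compatible with both $T_g$ and $S_g$. As $g$ runs through $G$, so does each of the four subscripts. These $3m$ matchings therefore cover exactly once every edge between the copies and every edge of every $R_\sigma$ in either copy.

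The orbits of $-\lambda$ on $G\setminus\{0\}$ have size $1$ or $2$, and $\{z\}$ is one of them. Hence some $U\subseteq G\setminus\{0\}$ of size $\lfloor m/2\rfloor$ satisfies $-\lambda U=U$. Define
\[
N_u=\begin{cases}
[H_u,H_{-\lambda u}] & \text{if } u\in U,\\
[H_u,H_u] & \text{if } u\notin U\cup\{0\}.
\end{cases}
\]
Since $-\lambda U=U$, these $m-1$ matchings cover the remaining edges exactly once. By \eqref{eq:action}, those of the first kind are compatible with every $S_g$, and those of the second kind with every $T_g$.

List $G$ as $g_1,\dots,g_m$ with $g_1=0$ and $g_m=z$. List $G\setminus\{0\}$ as $u_1,\dots,u_{m-1}$ so that $u_j\in U$ exactly when $j$ is odd. Then
\[
T_{g_1},M_{g_1},S_{g_1},\ N_{u_1},\ S_{g_2},M_{g_2},T_{g_2},\ N_{u_2},\ T_{g_3},M_{g_3},S_{g_3},\ \dots
\]
is a chain. It starts with $[\mathrm{id}]$, and it ends with $[t_{(0,m/2)}]$ for even $m$ and with $[s_{(c+1,0)}]$ for odd $m$. Each of the last two permutations is an involution without fixed points, so the ends of the chain are compatible.
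\end{proof}

We can now treat all even $n$. The case $n=6$ of part (b) has an example in \cite{Suk}.

\begin{theorem}
\label{thm:even}
Let $n\geq 4$ be even.
\begin{enumerate}
\item[(a)] If $n\equiv 0\pmod 4$, there is a schedule with games-played difference index $1$, rest difference index $1$, guaranteed rest time at least $n/4-2$, and rest imbalance at most $8$.
\item[(b)] If $n\equiv 2\pmod 4$, there is a schedule with rest difference index $1$ and rest imbalance at most $10$, but no schedule has both indices equal to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) and the last assertion of (b) follow from Proposition \ref{prop:chain} and Lemma \ref{lem:chain}.

Let $n\equiv 2\pmod 4$. Take the schedule of (a) for $n-2$ teams, and let its last round be $a_1b_1,\dots,a_hb_h$. Add two teams $x$ and $y$. Replace the last round by the games $xy,\ a_1b_1$, followed for $i=1,\dots,h$ by
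\[yb_i,\quad xa_i,\quad xb_i,\quad a_{i+1}b_{i+1},\quad ya_i,\]
where the fourth game is omitted when $i=h$.

Both teams in $xy$ are playing their first game. In a game between two old teams, the previous games are the same as before and keep their positions. The other games are as follows.
\begin{itemize}
\item For $xa_1$ and $yb_1$, the previous games are $xy$ and $a_1b_1$. Both $x$ and $y$ have the advantage.
\item For $xa_i$ with $i\geq 2$, they are $xb_{i-1}$ and $a_ib_i$, and $x$ has the advantage.
\item For $yb_i$ with $i\geq 2$, they are $a_ib_i$ and $ya_{i-1}$, and $y$ has the disadvantage.
\item For $xb_i$ and $ya_i$, they are $yb_i$ and $xa_i$. Here $x$ has the disadvantage and $y$ has the advantage.
\end{itemize}
In each case the two previous games are consecutive, so the rest difference index is $1$. The surpluses of $x$ and $y$ are $0$ and $2$, and the surplus of an old team changes by at most $2$.
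\end{proof}

\section{Odd number of teams}
\label{sec:odd}

Throughout this section $n=2k+1$. No schedule has guaranteed rest time more than $k-1$, and some schedule attains this value; see \cite{Als} or \cite[Proposition 4.1 and Theorem 4.1]{Suk}. We call such a schedule \emph{tight}. Our first goal is to find all tight schedules. The observations that we start from appear in the proofs of \cite[Lemma 4.1 and Proposition 4.3]{Suk}, as does the idea of tracking when one team overtakes another. Some of them also appear in \cite{BKMS}.

Fix a tight schedule. Any $k$ consecutive games are disjoint. Among $k+1$ consecutive games, only the first and last can have a common team, and they have at most one, so these games involve all $n$ teams. Each of the $n$ rounds misses exactly one team, and each team misses exactly one round. We name the teams $1,\dots,n$ so that \emph{team $x$ sits out round $x$}, and write $s_r(x)$ for the slot of team $x$ in round $r\neq x$. The following facts hold.
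\begin{enumerate}
\item[(A)] If $x$ plays in rounds $r$ and $r+1$, then $s_{r+1}(x)-s_r(x)\in\{0,1\}$.
\item[(B)] We have $s_{x-1}(x)=k$ if $x>1$, and $s_{x+1}(x)=1$ if $x<n$.
\item[(C)] Suppose that $x$ and $y$ play in every round of an interval of rounds. If $s_r(x)-s_r(y)$ is nonnegative at one end of the interval and nonpositive at the other, then $x$ and $y$ meet in the interval.
\item[(D)] If $x<r$, then $x\leq r-s_r(x)$. If $x>r$, then $x\geq r+k+1-s_r(x)$.
\end{enumerate}
Indeed, (A) and (B) follow from the statements about $k$ and $k+1$ consecutive games. By (A), the difference in (C) changes by at most $1$ per round. Fact (D) follows from (A) and (B).

In round $r$, call team $x$ \emph{early} if $x<r$ and \emph{late} if $x>r$. A game between an early team and a late team is \emph{mixed}.

\begin{lemma}
\label{lem:mixed}
In round $r$ of a tight schedule, every early team has slot at most $r/2$ and every late team has slot at least $r/2$. There are exactly $k$ mixed games, and the $i$th is in slot $i$ of round $2i$.
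\end{lemma}

\begin{proof}
Let $x<r<y$. By (B), the difference $s_q(y)-s_q(x)$ is nonnegative for $q=x+1$ and for $q=y-1$. If it were negative for $q=r$, then by (C) the two teams would meet both before and after round $r$. Hence $s_r(x)\leq s_r(y)$.

There are $r-1$ early teams. If one of them is in slot $s$, then all teams in smaller slots are early, so $2(s-1)+1\leq r-1$. If a late team is in slot $s$, then the first $s$ slots contain it and all early teams, so $r\leq 2s$. This proves the bounds. A mixed game can therefore occur only in slot $i$ of round $2i$ for some $i$. Each such round has one, because its number of early teams is odd.
\end{proof}

The reverse of a tight schedule is tight. Reversal takes round $r$ to round $n+1-r$ and renames team $x$ as $n+1-x$. It exchanges early and late, and it reverses the order of the mixed games. The next lemma is the main step of the classification.

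\begin{lemma}
\label{lem:wall}
Let $k\geq 2$. In a tight schedule, exactly one of teams $1$ and $n$ plays in all mixed games. If it is team $1$, then for $1\leq i\leq k$ this team meets team $k+1+i$ in slot $i$ of round $2i$, and team $i+1$ in slot $i$ of round $2i+1$.
\end{lemma}

\begin{proof}
Team $1$ is early whenever it plays, and it plays the first mixed game. Let its last mixed game be the $a$th. By (A), we have $s_n(1)\geq a$, and $r-s_r(1)$ is nondecreasing in $r$. Thus $r-s_r(1)\leq n-a$ for all $r\geq 2$. By (D), every early opponent of team $1$ is at most $n-a$. So the $a$ teams $n-a+1,\dots,n$ all meet team $1$ in mixed games. It follows that team $1$ plays exactly the first $a$ mixed games, against exactly these teams.

By reversal, there is $b\geq 1$ such that team $n$ plays exactly the last $b$ mixed games, against teams $1,\dots,b$ in some order. Teams $1$ and $n$ meet exactly once, and their game is mixed. Hence
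\[a+b=k+1.\]

Let $i\leq a$. By (A) and Lemma \ref{lem:mixed}, team $1$ is in slot $i$ of round $2i+1$. Its opponent there is early, and so is at most $i+1$ by (D). These opponents are distinct, so by induction on $i$ the opponent is team $i+1$.

We claim that $a<k$ implies $a<b$. Let $x$ be the early team in the $(a+1)$th mixed game. By (D), $x\leq a+1$, so $x$ is also early in round $2a+1$. By (A) and Lemma \ref{lem:mixed}, it is in slot $a$ of that round. This slot holds teams $1$ and $a+1$, and $x\neq 1$ by the choice of $a$. Thus $x=a+1$. Since $a+b=k+1$, the $(a+1)$th mixed game is among the last $b$. It therefore involves team $n$, and so $a+1\leq b$, as claimed.

By reversal, $b<k$ implies $b<a$. Hence one of $a$ and $b$ equals $k$, and the other equals $1<k$. Finally, let $a=k$. The opponents of team $1$ in the mixed games are then $k+2,\dots,n$. By (D), the $i$th of them is at least $k+1+i$, so equality holds for every $i$.
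\end{proof}

\begin{theorem}
\label{thm:two}
Let $n=2k+1\geq 5$. Up to renaming the teams, exactly two schedules have guaranteed rest time $k-1$. Each is the reverse of the other, and both have games-played difference index $1$ and rest difference index $1$. For $n$ named teams, the number of such schedules is $2\cdot n!$.
\end{theorem}

\begin{proof}
We name the teams by the rounds they sit out, as above. By Lemma \ref{lem:wall}, the tight schedules fall into two disjoint classes, according to whether team $1$ or team $n$ plays all mixed games. Reversal exchanges the classes, and a tight schedule exists, so both are nonempty. We show that the first class has only one member.

Write $u_i=i+1$ and $v_i=k+1+i$ for $1\leq i\leq k$. Lemma \ref{lem:wall} gives $s_r(1)=\lfloor r/2\rfloor$ and $s_{2i}(v_i)=s_{2i+1}(u_i)=i$. We determine the other slots in three steps.

\begin{itemize}
\item \emph{Team $u_i$ is in slot $i$ in rounds $2i+1,\dots,n$.} Let $i<j$. Both $u_i$ and $u_j$ play in every round from $j+2$ on. In round $j+2$, team $u_j$ is in slot $1$. In round $2j+1$ it shares slot $j$ with team $1$, so the early team $u_i$ has a smaller slot. By (C), the two teams meet before round $2j+1$. They cannot meet again, so $s_n(u_i)<s_n(u_j)$. As this holds for all $i<j$, we get $s_n(u_i)=i$. The assertion follows from (A).

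\item \emph{Team $v_i$ is in slot $i$ in rounds $1,\dots,2i$.} Let $i<j$. Both $v_i$ and $v_j$ play in every round up to $k+i$. In round $2i$, team $v_i$ shares slot $i$ with team $1$, so the late team $v_j$ has a larger slot. In round $k+i$, team $v_i$ is in slot $k$. By (C), the two teams meet after round $2i$. They cannot also meet earlier, so $s_1(v_i)<s_1(v_j)$. Hence $s_1(v_i)=i$, and (A) applies again.

\item \emph{There are no other repeated slots, apart from those of team $1$.} Suppose that $x\neq 1$ is in slot $i$ in rounds $r$ and $r+1$. If $r<2i$, then $x=v_i$, since otherwise $x$ meets $v_i$ twice. In the same way, $r>2i$ implies $x=u_i$. The case $r=2i$ would require $x=v_i=u_i$, which is impossible.
\end{itemize}

Thus every increment in (A) is determined. Together with (B), this determines the slot of every team in every round, and hence the schedule.

The names $1,\dots,n$ are determined by the schedule itself, so each of the two schedules gives $n!$ distinct schedules for named teams. By \cite[Theorem 4.1]{Suk}, one of the two has games-played difference index $1$, and reversal preserves this index. Every tight schedule has rest difference index $1$ by \cite[Lemma 4.1]{Suk}.
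\end{proof}

In particular, the two schedules for $n=7$ displayed in \cite{Suk} are the only tight ones.

In a tight schedule, some team has the advantage in every game after its first \cite[Proposition 4.3]{Suk}, so the rest imbalance is at least $n-3$. If we give up the rest time, we can make the rest imbalance optimal while keeping both indices optimal. Like Alspach \cite{Als}, we play Walecki's Hamilton cycles one after another. The difference is that we alternate the direction in which they are traversed.

\begin{theorem}
\label{thm:balanced}
Let $n=2k+1\geq 3$. There is a schedule with games-played difference index $1$, rest difference index $1$, and rest imbalance $1$.
\end{theorem}

\begin{proof}
Let the teams be $\Z_{2k}\cup\{\infty\}$. For $1\leq i\leq k$, define games
\begin{align*}
O_i(s)&=\{i-s,\ i+s-1\} && (1\leq s\leq k),\\
E_i(s)&=\{i-s,\ i+s\} && (1\leq s\leq k-1),
\end{align*}
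together with $E_i(0)=\{i,\infty\}$ and $E_i(k)=\{i-k,\infty\}$. The games $O_i(s)$ are the pairs with sum $2i-1$. The games $E_i(s)$ not involving $\infty$ are the pairs with sum $2i$. So every pair of teams occurs exactly once.

The schedule consists of stages $1,\dots,k$. Stage $i$ plays the games $O_i(s)$ and then the games $E_i(s)$. Both lists are played in increasing order of $s$ if $i$ is odd, and in decreasing order if $i$ is even. Figure \ref{fig:five} shows the case $n=5$.

Each team plays twice in a stage. The first $k$ games of the stage involve every finite team once, and the next game involves $\infty$. Hence the games-played difference index is $1$.

Put $L_i=\{i-1,\dots,i-k\}$. A game between finite teams in stage $i$ has exactly one team in $L_i$. We list the previous games of the two opponents.
\begin{itemize}
\item In $O_1(s)$, both teams play their first game.
\item In $O_i(s)$ with $i\geq 2$, team $i-s$ comes from $E_{i-1}(s-1)$ and its opponent from $E_{i-1}(s)$. The team in $L_i$ has the advantage exactly when $i$ is even.
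\item In $E_i(s)$ with $1\leq s\leq k-1$, team $i-s$ comes from $O_i(s)$ and its opponent from $O_i(s+1)$. The team in $L_i$ has the advantage exactly when $i$ is odd.
\item In the first of the games $E_i(s)$ to be played, $\infty$ comes from the game just before the stage, which is game $0$ if $i=1$. Its opponent comes from the first game of the stage and has the disadvantage. This opponent is $i\notin L_i$ for odd $i$, and $i-k\in L_i$ for even $i$.
\item In the last game of the stage, $\infty$ comes from the $(k+1)$th game of the stage. Its opponent comes from the $k$th and has the advantage. This opponent is $i-k\in L_i$ for odd $i$, and $i\notin L_i$ for even $i$.
\end{itemize}
In the last four cases the two previous games are consecutive, so the rest difference index is $1$. The list also shows that $\infty$ has one advantage and one disadvantage in every stage, and that the same holds for each finite team in every stage $i\geq 2$. Stage $1$ contributes $\pm1$ to the surplus of each finite team. The rest imbalance is therefore $1$.
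\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{*{11}{c}}
0 & 2 & 1 & 0 & 3 && 0 & 1 & 0 & 1 & 2\\
1 & 3 & $\infty$ & 2 & $\infty$ && 3 & 2 & $\infty$ & 3 & $\infty$
\end{tabular}
\caption{The two stages of the schedule in Theorem \ref{thm:balanced} for $n=5$. Each column is a game.}
\label{fig:five}
\end{figure}

\section{Discussion}
\label{sec:discussion}

For odd $n\geq 5$, an organizer who insists on optimal rest time can choose only the names of the teams and the direction of play. For even $n\geq 4$, rest difference index $1$ is always available, and divisibility by $4$ decides whether the games-played difference index can be $1$ as well. We close with three trade-offs that our results do not settle.

First, for $n\equiv 2\pmod 4$, our schedule lets two teams enter late, so its games-played difference index grows linearly with $n$. Theorem \ref{thm:even} gives only the lower bound $2$ for schedules with rest difference index $1$. We do not know whether $2$ is always attainable.

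Second, let $n\geq 8$ be a multiple of $4$. The best guaranteed rest time of a schedule with both indices $1$ is at least $n/4-2$ by Theorem \ref{thm:even}, and at most $n/2-3$ by \cite[Proposition 3.1 and Theorem 3.1]{Suk}. Its exact value is open.

Third, for $n\geq 5$ the schedule of Theorem \ref{thm:balanced} has guaranteed rest time $0$, because one team plays twice in a row at each change of stage. It remains to determine how much rest can be guaranteed when both indices and the rest imbalance are $1$.

\end{document}
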